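# Achieving the Optimal Exponent $\log_2(1+\sqrt2)$ for Gradient-Tracking Local Training in General Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much communication local steps can save in federated gradient tracking, the update behind FedLin and the $o(1/t)$ result of Liu, Wang and Wang. Without assumptions on heterogeneity, existing analyses shrink the stepsize as the local training period grows, so the worst-case error stays of order $1/t$. We keep the update unchanged, use a constant stepsize that is independent of the period, and vary only the times at which clients communicate. For smooth convex losses with arbitrary heterogeneity, an explicit schedule gives error $O(t^{-p})$, where $p=\log_2(1+\sqrt2)\approx1.2716$. More precisely, $M$ local steps achieve the standard guarantee of $M$ centralized gradient steps with only $O(M^{0.787})$ communication rounds. No momentum, randomization or client memory between rounds is used, and clients may choose their stepsizes from their own smoothness constants. We then prove that the exponent $p$ is optimal: no predetermined choice of periods, local stepsizes and server stepsizes improves it, even with two clients.

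## 1 Introduction

In federated learning, clients take several gradient steps on their own data between two communications (McMahan et al., 2017). When the data are non-IID, these steps pull the clients toward different minimizers. A standard remedy is to correct each local gradient by the difference between the global and the local gradient at the last shared model. This correction appears in DANE (Shamir et al., 2014), FedLin (Mitra et al., 2021) and, with delayed gradients, SCAFFOLD (Karimireddy et al., 2020).

Liu, Wang and Wang (henceforth Liu et al.) asked whether this update can converge faster than $O(1/t)$ for general convex losses. They proved that the loss decreases in every round when $\alpha<\min\{\min_i 1/L_i,\,2/(5L\tau-L)\}$, where $\alpha$ is the stepsize and $\tau$ the local training period. From this they deduced an $o(1/t)$ rate on each fixed problem. However, their condition keeps $\alpha\tau$ below $1/(2L)$, so a whole round guarantees no more progress than one gradient step. The worst-case rate remains $1/t$, and the same holds for every schedule that guarantees descent in each round (Remark 1).

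Local steps are known to help when the clients are similar (Kovalev et al., 2022; Patel et al., 2026; Tovmasyan et al., 2026), or when they accumulate control variates across rounds (Mishchenko et al., 2022). We ask whether local steps accelerate convergence with neither similarity nor memory, and by how much.

Our contributions are as follows.

- **Acceleration from the communication schedule alone.** With a constant stepsize, an explicit sequence of periods gives error $O(t^{-p})$, where $p=\log_2(1+\sqrt2)$ (Theorem 1).
- **Local stepsizes.** The same rate holds when each client chooses its own number of steps and its own stepsizes. It depends only on the average smoothness constant (Theorem 2). A second schedule gives $O(t^{-1.119})$ at every round (Theorem 3).
- **A matching lower bound.** For every $q>p$, every predetermined schedule has worst-case error $\Omega(t^{-q})$ on two clients (Theorem 4).

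The exponent $p$ is the silver exponent, which Altschuler & Parrilo (2025) obtained for centralized gradient descent with long steps. Their proof, and the composition rules of Zhang & Jiang (2024) and Grimmer et al. (2024), use the fact that each displacement is a prescribed multiple of the gradient. A federated round averages curved local trajectories and has no such form. Our main observation is that a round still satisfies one distance inequality of a long gradient step, and that this inequality suffices for the composition.

## 2 Preliminaries

**Notations.** $\|\cdot\|$ is the Euclidean norm. We write $\rho=1+\sqrt2$ and $p=\log_2\rho$. For an integer $t\ge1$, $\nu(t)$ is the largest $j$ such that $2^j$ divides $t$.

### 2.1 Problem Settings

The clients $\mathcal S=\{1,\dots,N\}$ solve

$$\min_{x\in\mathbb R^n} f(x)=\frac1N\sum_{i=1}^N f_i(x).$$

**Assumption 1.** *Each $\nabla f_i$ is $L_i$-Lipschitz. Hence $f$ is $L$-smooth with $L=\frac1N\sum_iL_i$.*

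**Assumption 2.** *Each $f_i$ is convex, and the set $\mathcal X^*$ of minimizers of $f$ is nonempty.*

We write $f^*=\min f$ and $G(x)=\|\nabla f(x)\|$, and let $R$ be the distance from the initial point to $\mathcal X^*$. Gradients are exact and all clients participate. We use the following standard inequality for a convex $\ell$-smooth function $\psi$ (Nesterov, 2004, Theorem 2.1.5):

$$\psi(x)\ge\psi(z)+\langle\nabla\psi(z),x-z\rangle+\frac1{2\ell}\|\nabla\psi(x)-\nabla\psi(z)\|^2. \tag{1}$$

## 3 Convergence under non-IID Data

### 3.1 Algorithm Description

Algorithm 1 is Algorithm 2 of Liu et al., with periods and stepsizes allowed to vary. A round is one outer iteration.

> **Algorithm 1** (gradient tracking with a communication schedule)
>
> **Input:** initial point $\bar x(1)$ and horizons $s_1,s_2,\dots>0$.
>
> **For** $t=1,2,\dots$:
>
> 1. The server collects the gradients $\nabla f_i(\bar x(t))$ and broadcasts $\nabla f(\bar x(t))$.
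> 2. Client $i$ sets $x_{i,0}=\bar x(t)$ and $y_{i,0}=\nabla f(\bar x(t))$. For $k=0,\dots,\tau_i-1$ it computes
> $$x_{i,k+1}=x_{i,k}-\alpha_{i,k}y_{i,k},\qquad y_{i,k+1}=y_{i,k}+\nabla f_i(x_{i,k+1})-\nabla f_i(x_{i,k}).$$
> 3. The server broadcasts $\bar x(t+1)=\frac1N\sum_ix_{i,\tau_i}$.

The period $\tau_i$ and the stepsizes $\alpha_{i,k}>0$ may depend on $t$. Round $t$ is *admissible* if every client satisfies

$$\sum_{k=0}^{\tau_i-1}\alpha_{i,k}=s_t,\qquad \alpha_{i,k}\le\frac2{L_i}\quad\text{for }k\le\tau_i-2. \tag{2}$$

Thus the clients agree only on the *horizon* $s_t$. A round with all $\tau_i=1$ is a gradient step on $f$ with stepsize $s_t$.

### 3.2 Convergence Analysis

Set $\pi_0=\pi_1=1$ and $M_2=3$, and for $j\ge2$ define

$$\pi_j=\lfloor(\sqrt2-1)M_j\rfloor,\qquad M_{j+1}=2M_j+\pi_j.$$

The sequence $\pi_j$ begins $1,1,1,2,6,15,37$.

**Theorem 1.** *Under Assumptions 1 and 2, let all clients use a constant stepsize $0<\alpha\le\min\{1/L,\ \min_i2/L_i\}$ and take $\pi_{\nu(t)}$ local steps in round $t$. After $T=2^j-1$ rounds, $j\ge2$, each client has taken $M_j\ge(T+1)^p/3$ local steps, and*

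$$f(\bar x(T+1))-f^*\le\frac{R^2}{2\alpha M_j}\le\frac{3R^2}{2\alpha(T+1)^p},\qquad \|\nabla f(\bar x(T+1))\|\le\frac R{\alpha M_j}.$$

*Proof.* See Appendix B. □

The quantity $R^2/(2\alpha M_j)$ is the standard bound for $M_j$ centralized gradient steps. Every local step therefore counts in full, although only $O(M_j^{1/p})$ of them are followed by communication.

In the next theorem, a client with large $L_i$ no longer restricts the stepsizes of the others.

**Theorem 2.** *Under Assumptions 1 and 2, let each odd round be one gradient step with $s_t=1/L$. Let each even round be any admissible round with $s_t=\rho^{\nu(t)-2}/L$. Then for $T=2^j-1$, $j\ge1$,*

$$f(\bar x(T+1))-f^*\le\frac{\rho LR^2}{2(T+1)^p},\qquad\|\nabla f(\bar x(T+1))\|\le\frac{\rho LR}{(T+1)^p}.$$

*Proof.* See Appendix B. □

For example, client $i$ may take $\lceil s_tL_i\rceil$ equal steps in each even round. We write $\mathcal B_j$ for the block formed by the first $2^j-1$ rounds of this schedule.

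**Corollary 1.** *Let Assumptions 1 and 2 hold.*

*(a) If $\mathcal B_1,\mathcal B_2,\dots$ are run in succession, the error at the ends of the blocks is $o(t^{-p})$.*

*(b) Suppose that $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,\mathcal X^*)^2$ for all $x$, where $0<\mu\le L$. Then repeating one block reduces the squared distance to $\mathcal X^*$ by a factor $\varepsilon$ in $O((L/\mu)^{1/p}\log(1/\varepsilon))$ rounds, where $1/p\approx0.7864$.*

*Proof.* See Appendix B. □

These guarantees concern the ends of blocks, and the loss can rise in between. If every iterate must be accurate, the rate is still polynomially faster than $1/t$. The exponent below is the one that Zhang et al. (2025) obtained for centralized gradient descent.

**Theorem 3.** *Under Assumptions 1 and 2, run $\mathcal B_1$. Afterwards, whenever the horizons used so far sum to $m/L$, run the largest block $\mathcal B_j$ with $\rho^{j-1}\le\sqrt m$. There is an absolute constant $C$ such that, for all $t\ge1$,*

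$$f(\bar x(t+1))-f^*\le CLR^2\,t^{-2p/(1+p)},\qquad \frac{2p}{1+p}\approx1.1195.$$

*Proof.* See Appendix C. □

Two lemmas drive the proofs. The first contains everything we need to know about the clients.

**Lemma 1.** *Under Assumptions 1 and 2, let an admissible round with horizon $s$ lead from $x$ to $x^+$. Then $\|y_{i,k}\|\le G(x)$ for all $i$ and all $k<\tau_i$, and*

$$\|x^+-u\|^2+2s\{f(x)-f(u)\}-s^2G(x)^2\le\|x-u\|^2\qquad\text{for all }u\in\mathbb R^n. \tag{3}$$

We say that a transition from $x$ to $z$ is *certified with weight $A>0$* if

$$\|z-u\|^2+2A\{f(z)-f(u)\}+A^2G(z)^2\le\|x-u\|^2\qquad\text{for all }u\in\mathbb R^n. \tag{4}$$

This is a classical estimate for the gradient flow of $f$ over time $A$. The gradient term is a deficit in (3) and a surplus in (4). The second lemma shows how long a round the surplus can pay for.

**Lemma 2.** *Let $f$ be convex and differentiable. Suppose that $w\to x$ is certified with weight $A$, that $x\to x^+$ satisfies (3) with $s\ge0$, and that $x^+\to z$ is certified with weight $B$. If*

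$$s(A+s+B)\le AB, \tag{5}$$

*then $w\to z$ is certified with weight $A+s+B$.*

Both lemmas are proved in Appendix A. For $A=B$, condition (5) allows $s=(\sqrt2-1)A$. Doubling the number of rounds then multiplies the weight by $\rho$.

Conditions (4) and (5) are scale-free versions of the certificates and joining rules of Zhang & Jiang (2024) and Grimmer et al. (2024). What is new is that (3) can replace the gradient-step identity.

**Remark 1.** *Varying the horizon and giving up monotone descent are both necessary. Take $f_1(x)=Lx^2/2$ and $f_2=0$, which are both $L$-smooth, and let $\alpha\le2/L$. One round multiplies $x$ by*

$$1-\frac{\alpha\tau L}4-\frac{1-(1-\alpha L)^\tau}4,$$

*which is below $-1$ when $\alpha\tau>8/L$. So a constant schedule that always converges, or any schedule that always descends, has $s_t\le8/L$. On the Huber loss of Drori & Teboulle (2014), shared by all clients, the error is then $LR^2/(4L\sum_ts_t+2)\ge LR^2/(32T+2)$.*

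### 3.3 Comparison with Existing Results

Table 1 lists guarantees for general convex losses with unrestricted heterogeneity.

**Table 1:** Drift-corrected local training without momentum, for $L_i=L$.

| Result | Local stepsize | Period | Error after $t$ rounds |
|---|---|---|---|
| Karimireddy et al. (2020) | $1/(81\tau L)$ | constant | $O(1/t)$ |
| Mitra et al. (2021) | $1/(10\tau L)$ | constant | $O(1/t)$ |
| Liu et al. | below $2/(5L\tau-L)$ | constant | $o(1/t)$ on each problem |
| Theorem 1 | $1/L$ | $\pi_{\nu(t)}$ | $O(t^{-p})$ at $t=2^j-1$ |
| Theorem 3 | up to $2/L$ | scheduled | $O(t^{-1.119})$ at every $t$ |
| Theorem 4 | any admissible | any predetermined | $\Omega(t^{-q})$ for all $q>p$ |

Nesterov momentum at the server attains $O(1/t^2)$ with no local steps, which is the optimal order for a broad class of distributed methods (Arjevani & Shamir, 2015). Our results concern what local training achieves by itself. The next section shows that the remaining gap to $1/t^2$ is real.

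## 4 Optimality of the Convergence Exponent

One might hope to exceed $p$, because a client that meets curvature slows down, whereas a long gradient step cannot. The following theorem rules this out. It also allows server stepsizes $\gamma_t>0$, that is,

$$\bar x(t+1)=\bar x(t)+\gamma_t\Big(\frac1N\sum_ix_{i,\tau_i}-\bar x(t)\Big).$$

**Theorem 4.** *For every $q>p$ there is $c_q>0$ with the following property. Fix $L,R>0$ and $T\ge1$. Fix any server stepsizes, and any periods and local stepsizes that are common to the clients and satisfy (2) with $L_i=L$. Then there are two convex $L$-smooth losses in dimension at most $2T+2$, and an initial point within distance $R$ of $\mathcal X^*$, such that*

$$f(\bar x(T+1))-f^*\ge\frac{c_qLR^2}{(T+1)^q}.$$

*Proof.* See Appendix D. □

Together, Theorems 1 and 4 show that the best worst-case error of Algorithm 1 over predetermined schedules is

$$LR^2\,T^{-\log_2(1+\sqrt2)+o(1)}.$$

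The hard loss is a chain of planar components. A selected long round overshoots one component and passes the error to the next. A combinatorial lemma selects these rounds so that little error is lost.

**Remark 2.** *With $\tau=1$, Theorem 4 concerns centralized gradient descent, and we claim no priority for that case. As we recall them, Ma & Chen (2026) pass the error to fresh coordinates at selected long steps, and Ye & Liu (2026) approach the silver exponent by turning the gradient along a circular arc. We borrow both ideas. These two preprints are cited from memory, and no proof below relies on them. The additional difficulty here is that clients explore the loss for arbitrarily many steps within a round. We confine their trajectories to one component, and construct exact orbits by a fixed-point argument.*

## 5 Conclusion

Local steps accelerate federated gradient tracking polynomially under arbitrary heterogeneity, provided that the period varies from round to round. The optimal exponent over predetermined schedules is $\log_2(1+\sqrt2)$. Our bounds leave a factor $T^{o(1)}$ undetermined. They do not cover adaptive or random schedules, stochastic gradients, or partial participation.

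## References

J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Mathematical Programming*, 2025.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: A novel approach. *Mathematical Programming*, 2014.

B. Grimmer, K. Shu, and A. L. Wang. Composing optimized stepsize schedules for gradient descent. arXiv preprint, 2024.

S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, and G. Scutari. Optimal gradient sliding and its application to optimal distributed optimization under similarity. *NeurIPS*, 2022.

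J. Liu, Z. Wang, and Y. Wang. Achieving faster than $O(1/t)$ convergence in general convex federated learning. *Transactions on Machine Learning Research*, OpenReview Dae3jVdPod.

J. Ma and Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. Preprint, 2026 (cited from memory).

B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! *ICML*, 2022.

A. Mitra, R. Jaafar, G. J. Pappas, and H. Hassani. Linear convergence in federated learning: Tackling client heterogeneity and sparse gradients. *NeurIPS*, 2021.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

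O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, and S. U. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.

Y. Ye and K. Liu. Silver rate is (almost) optimal for gradient descent. Preprint, 2026 (cited from memory).

Z. Zhang and R. Jiang. Accelerated gradient descent by concatenation of stepsize schedules. arXiv preprint, 2024.

Z. Zhang, J. D. Lee, S. S. Du, and Y. Chen. Anytime acceleration of gradient descent. *COLT*, 2025.

## A Supporting Lemmas

### A.1 Proof of Lemma 1

Let $\psi_i(v)=f_i(v)-\langle\nabla f_i(x)-\nabla f(x),v\rangle$. These functions are convex and $L_i$-smooth, and their average is $f$. By induction on $k$, we have $y_{i,k}=\nabla\psi_i(x_{i,k})$.

Let $k\le\tau_i-2$ and $d=y_{i,k+1}-y_{i,k}$. Adding (1) to the same inequality with the two points exchanged gives $-\alpha_{i,k}\langle d,y_{i,k}\rangle\ge\|d\|^2/L_i$. Hence

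$$\|y_{i,k+1}\|^2\le\|y_{i,k}\|^2-\Big(\frac2{\alpha_{i,k}L_i}-1\Big)\|d\|^2\le\|y_{i,k}\|^2,$$

which proves the first claim.

It follows that $\|x_{i,k}-x\|\le G(x)\sum_{l<k}\alpha_{i,l}$. Since $\nabla\psi_i(x)=\nabla f(x)$, convexity gives

$$\psi_i(x_{i,k})\ge\psi_i(x)-G(x)^2\sum_{l<k}\alpha_{i,l}.$$

Therefore, for every $u$ and every $k<\tau_i$,

$$\begin{aligned}\|x_{i,k+1}-u\|^2-\|x_{i,k}-u\|^2&\le-2\alpha_{i,k}\{\psi_i(x_{i,k})-\psi_i(u)\}+\alpha_{i,k}^2G(x)^2\\&\le-2\alpha_{i,k}\{\psi_i(x)-\psi_i(u)\}+\Big(\alpha_{i,k}^2+2\alpha_{i,k}\sum_{l<k}\alpha_{i,l}\Big)G(x)^2.\end{aligned}$$

The coefficients of $G(x)^2$ sum over $k$ to $s^2$. Averaging over $i$ and using the convexity of $\|\cdot-u\|^2$ gives (3). □

### A.2 Proof of Lemma 2

Condition (5) implies $s<\min\{A,B\}$, and it is equivalent to $(A-s)(B-s)\ge2s^2$. Write $\Delta=f(x)-f(z)$, $a=G(x)$ and $b=G(z)$.

Apply (4) for $x^+\to z$ and (3) for $x\to x^+$, first with $u=z$ and then with $u=x$. This gives

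$$B^2b^2\le\|x^+-z\|^2\le\|x-z\|^2-2s\Delta+s^2a^2, \tag{6}$$

$$\|x-z\|^2-2B\Delta+B^2b^2\le\|x^+-x\|^2\le s^2a^2. \tag{7}$$

Adding (6) and (7) yields $(B-s)\Delta\ge B^2b^2-s^2a^2$, that is,

$$\Delta\ge(B+s)b^2-\frac{s^2}{B-s}(a^2-b^2). \tag{8}$$

We claim that $b\le a$. Otherwise (8) gives $\Delta>(B+s)a^2$. Convexity gives $\Delta\le a\|x-z\|$, so $a>0$. Then (7) implies

$$(\Delta/a-Ba)^2\le\|x-z\|^2-2B\Delta+B^2b^2\le s^2a^2,$$

which contradicts $\Delta/a-Ba>sa$.

Now add the three hypotheses at an arbitrary $u$. We obtain

$$\|z-u\|^2+2(A+s+B)\{f(z)-f(u)\}+E\le\|w-u\|^2,$$

where $E=2(A+s)\Delta+(A^2-s^2)a^2+B^2b^2$. Substituting (8) gives

$$E\ge(A+s+B)^2b^2+(A+s)\Big(A-s-\frac{2s^2}{B-s}\Big)(a^2-b^2).$$

The last term is nonnegative, which proves the lemma. □

### A.3 Single Steps and Concatenation

**Lemma 3.** *A gradient step on $f$ with stepsize $s\le1/L$ is certified with weight $s$. The weights of consecutive certified transitions add.*

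*Proof.* Let $z=x-s\nabla f(x)$. By (1) and $s\le1/L$,

$$f(x)-f(z)\ge s\langle\nabla f(z),\nabla f(x)\rangle+\frac s2\|\nabla f(x)-\nabla f(z)\|^2=\frac s2\{G(x)^2+G(z)^2\}.$$

Substituting this into (3) gives (4). The second claim is Lemma 2 with $s=0$ and $x^+=x$. □

## B Proofs of Theorems 1 and 2 and Corollary 1

Suppose that $\bar x(1)\to z$ is certified with weight $A$. Taking $u$ in (4) to be the minimizer nearest to $\bar x(1)$ gives

$$f(z)-f^*\le\frac{R^2}{2A},\qquad G(z)\le\frac RA. \tag{9}$$

We have $\nu(2^j+t)=\nu(t)$ for $0<t<2^j$. In both schedules, the first $2^{j+1}-1$ rounds therefore consist of two blocks of $2^j-1$ rounds, separated by round $2^j$.

*Proof of Theorem 1.* We show that the first $2^j-1$ rounds are certified with weight $\alpha M_j$ from any starting point. For $j=2$ they are three gradient steps, and Lemma 3 applies.

For the induction step, take $A=B=\alpha M_j$ and $s=\alpha\pi_j\le(\sqrt2-1)A$. Then $s(2A+s)\le A^2$, so Lemmas 1 and 2 give the weight $\alpha M_{j+1}$.

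Finally, $M_{j+1}\ge\rho M_j-1$, which is equivalent to $M_{j+1}-2^{-1/2}\ge\rho(M_j-2^{-1/2})$. Hence $M_j\ge2\rho^{j-2}\ge\rho^j/3=(T+1)^p/3$. The theorem follows from (9). □

*Proof of Theorem 2.* By Lemma 3, $\mathcal B_1$ is certified with weight $1/L$. Suppose that $\mathcal B_j$ is certified with weight $A_j=\rho^{j-1}/L$ from any starting point. Round $2^j$ has horizon $(\sqrt2-1)A_j$, so Lemmas 1 and 2 certify $\mathcal B_{j+1}$ with weight $\rho A_j$. Now apply (9) with $A_j=(T+1)^p/(\rho L)$. □

*Proof of Corollary 1.* (a) Let $z_j$ be the point reached at the end of $\mathcal B_j$. Summing (4) at a fixed minimizer gives $\sum_j2A_j\{f(z_j)-f^*\}\le R^2$. Hence $\rho^j\{f(z_j)-f^*\}\to0$. Fewer than $2^{j+1}$ rounds precede $z_j$.

(b) Take the smallest $j$ with $A_j\ge1/\mu$, so that $2^j\le4(L/\mu)^{1/p}$. Let $\mathcal B_j$ lead from $x$ to $z$, and let $u$ be the minimizer nearest to $x$. Then (4) gives $(1+\mu A_j)\operatorname{dist}(z,\mathcal X^*)^2\le\operatorname{dist}(x,\mathcal X^*)^2$. Each block thus halves the squared distance. □

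## C Proof of Theorem 3

The case $t=1$ follows from (9). Consider a later block of weight $A$ that starts at $w$, and let $D$ be the largest distance from $w$ to one of its server iterates.

By the binary expansion of its length, any prefix of the block splits into segments of two kinds. A segment is either one gradient step, or a certified block of weight $A'$ followed by a round of horizon $s\le A'$.

Add (3) and (4) over these segments with $u=w$. In each segment, the gradient terms have a nonnegative sum. Also $f(x)-f(w)\ge-G(w)D$ at every iterate $x$. We obtain $D^2\le2AG(w)D$, so $D\le2AG(w)$.

By smoothness and $LA\ge1$, every iterate of the block satisfies $f(x)\le f(w)+4LA^2G(w)^2$. By Lemma 3, $\bar x(1)\to w$ is certified with weight $m/L$. Using (9) and $(LA)^2\le m$, we get

$$f(x)-f^*\le\frac{LR^2}{2m}+\frac{4LR^2(LA)^2}{m^2}\le\frac{9LR^2}{2m}.$$

It remains to count rounds. A block that starts with $m\in[4^l,4^{l+1})$ increases $m$ by at least $2^l/\rho$ and has at most $2\cdot2^{(l+1)/p}$ rounds. There are at most $3\rho2^l+1$ such blocks. Summing over $l$ shows that every round $t$ of the current block satisfies $t=O(m^{(1+1/p)/2})$. Thus $m=\Omega(t^{2p/(1+p)})$. □

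## D Proof of Theorem 4

It suffices to treat $p<q<2$. Set

$$r=1/q,\qquad\theta=2^{(1/p-r)/2}>1,\qquad\kappa=(\theta-1)/\theta^2.$$

Choose $\delta\in(0,1/100]$ so small that, with $\sigma=4\delta$,

$$1+6\delta\le\theta,\qquad\sigma^r\le\kappa(1-\sigma)^r. \tag{10}$$

Let $K=\delta^{-4}$. Multiplying the losses by a constant and dividing the local stepsizes by it leaves the iterates unchanged. We may therefore assume $L=2(1+K^2)$. We call $h_t=\gamma_ts_t$ the *length* of round $t$.

### D.1 A Two-Client Construction

Let $\Phi$ be convex and 2-smooth on $\mathbb R^d$. On $\mathbb R^d\times\mathbb R^d$ define the convex $L$-smooth losses

$$f_1(x,v)=\Phi(x+Kv),\qquad f_2(x,v)=\Phi(x-Kv).$$

Start a round at $(x,0)$ and let $g=\nabla\Phi(x)$. The two local trajectories are mirror images under $v\mapsto-v$, so the round ends at a point $(x^+,0)$.

Let $w_k$ be the value of $x+Kv$ at the $k$-th local iterate of client 1. Then $y_{1,k}=\big(\nabla\Phi(w_k),\,K(\nabla\Phi(w_k)-g)\big)$. Hence $w_0=x$ and

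$$w_{k+1}=w_k-\alpha_k\big\{\nabla\Phi(w_k)+K^2(\nabla\Phi(w_k)-g)\big\},\qquad x^+=x-\gamma\sum_{k<\tau}\alpha_k\nabla\Phi(w_k). \tag{11}$$

We call $w_0,\dots,w_{\tau-1}$ the *probes* of the round. Lemma 1 gives $\|y_{1,k}\|\le\|g\|$. For a round of length $h$, this implies

$$\|\nabla\Phi(w_k)-g\|\le\|g\|/K,\qquad x^+=x-h(g+e)\quad\text{with }\|e\|\le\|g\|/K. \tag{12}$$

By (11), $x^+$ is continuous in $x$ and depends on $\Phi$ only through its gradients at the probes. The dynamics commutes with isometries and with the rescaling $\Phi\mapsto a^2\Phi(\cdot/a)$. Since $f(x,0)=\Phi(x)$, we work with $\Phi$ from now on.

### D.2 A Planar Component

In $\mathbb R^2$, let $c=(\delta,\delta^3)$ and define the convex cones

$$\mathcal C=\{(u,v):0\le v\le u/\delta\},\qquad\mathcal N=\{(u,v):\delta^2u/2\le v\le u/(2\delta)\}.$$

Let $\mathcal D$ be the intersection of $\mathcal C$ with the closed unit disc centered at $c$. Set

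$$\phi(x)=\max_{w\in\mathcal D}\Big\{\langle w,x\rangle-\frac12\|w\|^2\Big\}.$$

This function is convex, nonnegative and 1-smooth, and $\nabla\phi$ is the projection onto $\mathcal D$. It vanishes on the polar cone of $\mathcal C$:

$$\phi(u,v)=0\ \text{ and }\ \nabla\phi(u,v)=0\qquad\text{if }u\le0\text{ and }\delta u+v\le0. \tag{13}$$

**Lemma 4.** *There is $W_0=W_0(\delta)$ with the following property. Consider consecutive rounds, possibly none, of total length $S$, followed by one round of length $h\ge2$. There is a starting point $(U,V)$ with $U,V>0$ such that these rounds, applied to $\phi$, satisfy:*

1. *Every probe has positive coordinates.*
2. *The final point is $(u,-D)$ with $-4\delta h\le u\le0$ and $D\ge(1-\delta)h-1$.*
3. *$U+V/\delta\le(1+6\delta)S+W_0$.*

*Proof.* Since $\|\nabla\phi\|\le2$, all errors in (12) lie in the disc $E=\{e:\|e\|\le2\delta^4\}$. For $e\in E$, the vector $c+e$ has positive coordinates and slope between $\delta^2/2$ and $2\delta^2$. In particular, $c+e\in\mathcal N$.

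*Probes.* Call $c+z$ *regular* if $z\in\mathcal N$ and $\|z\|\ge1$. Let $\omega=z/\|z\|$. The projection of a regular point onto the disc is $c+\omega\in\mathcal C$, so $\nabla\phi(c+z)=c+\omega$.

By (12), any probe $w$ of a round started there has $\nabla\phi(w)=\omega+c+e$ for some $e\in E$. This vector lies in $\mathcal N\setminus\{0\}$, hence in the interior of $\mathcal C$, where $\mathcal D$ coincides with the disc. Therefore $w=\nabla\phi(w)+\lambda(\omega+e)$ for some $\lambda\ge0$. Both coordinates of $\omega$ are at least $\delta^2/3>2\delta^4$, so $w$ has positive coordinates. Thus claim 1 holds if every round starts at a regular point.

*The last round.* Let it start at the regular point $g=c+\omega_*$, where $\omega_*=(2\delta,1)/\sqrt{1+4\delta^2}$. Here $\nabla\phi(g)=g$, so the round ends at $g-h(g+e)$ with $e\in E$. The coordinates of $g$ lie in $[2\delta,3\delta]$ and $[1-2\delta^2,1]$ respectively. This gives claim 2.

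*Earlier rounds.* We work backward. Suppose a round of length $h'$ must end at a regular point $c+z^+$. For $e\in E$, put

$$\tilde z=z^++h'(c+e),\qquad z=\tilde z+h'\tilde z/\|\tilde z\|. \tag{14}$$

The point $c+z$ is regular. By (12), the round started there ends at $c+z-h'(c+z/\|z\|+e')$, where $e'\in E$ depends continuously on $e$. Brouwer's theorem gives an $e$ with $e'=e$. For this $e$, the round ends at $c+z^+$. Repeating the construction defines $(U,V)$.

*The starting point.* By (14), $U\le1+(1+2\delta)S$. To bound $V$, let $\xi(u,v)=v-2\delta^2u$ and $\ell(u,v)=u+v$. We claim that

$$\xi(z)\le\ell(z)^{1-\delta/4}$$

at every regular point constructed above. This holds for $z=\omega_*$.

For the backward step, write $\ell_+=\ell(z^+)$. We have $\xi(c+e)\le0$, $\ell(c+e)\ge\delta/2$ and $\ell(z)\le\ell_++2h'$. Since $z$ is a positive multiple of $\tilde z$, Bernoulli's inequality gives

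$$\frac{\xi(z)}{\ell(z)}=\frac{\xi(\tilde z)}{\ell(\tilde z)}\le\frac{\ell_+^{-\delta/4}}{1+\delta h'/(2\ell_+)}\le(\ell_++2h')^{-\delta/4}\le\ell(z)^{-\delta/4}.$$

This proves the claim. As $\xi(c)\le0$, we get $V\le2\delta^2U+(2+2S)^{1-\delta/4}$. Therefore

$$U+V/\delta\le(1+2\delta)\{1+(1+2\delta)S\}+(2+2S)^{1-\delta/4}/\delta.$$

Here $(1+2\delta)^2\le1+5\delta$, and the last term is at most $\delta S$ plus a constant depending on $\delta$. Claim 3 follows. □

### D.3 Chaining the Components

**Lemma 5.** *Select rounds $t_1<\dots<t_{d-1}$, each of length at least 2, where $d\ge1$. Let $S_1,\dots,S_d$ be the total lengths of the runs of unselected rounds before, between and after them. There is a convex 2-smooth $\Phi\ge0$ on $\mathbb R^d$ with $\Phi(0)=0$ such that the $T$ rounds, started at $(R,0,\dots,0)$, end at a point where*

$$\Phi\ge\frac{R^2}{4S_d+2}\prod_{j=1}^{d-1}\left(\frac{(1-\delta)h_{t_j}-1}{(1+6\delta)S_j+W_0+4\delta h_{t_j}}\right)^2. \tag{15}$$

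*Proof.* For $j<d$, stage $j$ consists of the $j$-th run and round $t_j$. Let $U_j,V_j,D_j$ be given by Lemma 4 for this stage. Stage $d$ is the last run.

Set $R_1=R$ and $Q_0=0$. For $j<d$ define

$$a_j=\frac{R_j}{U_j+V_j/\delta+4\delta h_{t_j}},\qquad P_j=Q_{j-1}+a_j(V_j/\delta+4\delta h_{t_j}),\qquad Q_j=a_jV_j,\qquad R_{j+1}=a_jD_j.$$

Let $a_d=R_d/(2S_d+1)$. Let $H$ be the function with $H(0)=0$ and $H'(u)=\min\{1,\max\{0,u\}\}$. Put $\Phi=\sum_{j=1}^d\Phi_j$, where

$$\Phi_j(x)=a_j^2\,\phi\Big(\frac{x_j-P_j}{a_j},\frac{Q_j-x_{j+1}}{a_j}\Big)\quad(j<d),\qquad\Phi_d(x)=a_d^2H\Big(\frac{x_d-Q_{d-1}}{a_d}\Big).$$

Each term is convex, nonnegative and 1-smooth. Each coordinate occurs in at most two terms, so $\Phi$ is 2-smooth. By (13), $\Phi_j$ and its gradient vanish in two situations:

- *Waiting:* $x_j\le Q_{j-1}$ and, if $j<d$, also $x_{j+1}=0$.
- *Finished:* $j<d$, $x_j\le P_j$ and $x_{j+1}\ge Q_j$.

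All terms are waiting at the origin, so $\Phi(0)=0$.

We show by induction that stage $j$ starts at a point with

$$Q_{i-1}\le x_i\le P_i\quad(i<j),\qquad x_j=Q_{j-1}+R_j,\qquad x_i=0\quad(i>j). \tag{16}$$

This holds for $j=1$. For $j<d$, first run stage $j$ on $\Phi_j$ alone. Only $x_j$ and $x_{j+1}$ change, and their rescaled starting values are $(U_j,V_j)$.

By Lemma 4, every probe has $x_j>P_j\ge Q_{j-1}$ and $x_{j+1}<Q_j$. So at every probe the earlier terms are finished and the later terms are waiting. By (11), the run on $\Phi$ is identical to the run on $\Phi_j$. Claim 2 of Lemma 4 then gives (16) for $j+1$.

Similarly, run stage $d$ on $\Phi_d$ alone. The argument of $H$ starts at $2S_d+1$. Since $0\le H'\le1$, it is at least $S_d+1$ at every server iterate. By (12), $H'>0$ at every probe, so $x_d>Q_{d-1}$ there and all other terms are finished. The run on $\Phi$ is again identical.

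The final value is at least $a_d^2(S_d+\frac12)=R_d^2/(4S_d+2)$. Claims 2 and 3 of Lemma 4 bound each ratio $R_{j+1}/R_j$ from below, which gives (15). □

### D.4 Selecting the Rounds

A *word* is a list $(w_1,\beta_1,w_2,\dots,\beta_{m-1},w_m)$ with *units* $w_j>0$ and *separators* $\beta_j\ge0$. Deleting the separators indexed by $J=\{j_1<\dots<j_{d-1}\}$ leaves $d$ pieces. We denote their sums by $\Sigma_1,\dots,\Sigma_d$ and define

$$C(J)=\Sigma_d\prod_{l=1}^{d-1}\frac{\theta(\Sigma_l+\sigma\beta_{j_l})}{(1-\sigma)\beta_{j_l}}\in(0,\infty].$$

**Lemma 6.** *Every word satisfies $\min_JC(J)\le\big(\sum_jw_j^r\big)^{1/r}$.*

*Proof.* **Step 1: two units.** We first show that, for $x,y\ge0$,

$$(1+x)(1+y)\ge2\quad\Longrightarrow\quad x^{1/p}+y^{1/p}\ge1. \tag{17}$$

By monotonicity and symmetry, it suffices to take $1+x=\sqrt2e^{-t}$ and $1+y=\sqrt2e^t$ with $0\le t\le\ln\sqrt2$. The sum $x^{1/p}+y^{1/p}$ equals 1 at both endpoints. Its derivative has the sign of

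$$\chi(t)=2t-(1-1/p)\ln(y/x).$$

Now $\frac d{dt}\ln(y/x)=2+\frac{x+y}{xy}$. This increases with $t$, because $x+y$ increases and $xy=1-(x+y)$. Thus $\chi$ is concave with $\chi(0)=0$, so it cannot pass from negative to positive values. The minimum of the sum is therefore at an endpoint, which proves (17).

Next let $w_1,w_2>0$, $b\ge0$ and $M=w_1+b+w_2$. We claim that

$$Mb\le\theta w_1w_2\quad\Longrightarrow\quad M^r+\kappa b^r\le w_1^r+w_2^r. \tag{18}$$

Normalize so that $M=1$ and $w_1\le w_2$. Then $w_1\le\frac12$ and $(1+\theta w_1)(1+w_2)\ge2$. By (17),

$$1\le\theta w_1^{1/p}+w_2^{1/p}\le\theta\,2^{r-1/p}w_1^r+w_2^r=w_1^r/\theta+w_2^r.$$

Also $b^r\le\theta w_1^r$, so $\kappa b^r\le(1-1/\theta)w_1^r$. Adding the two inequalities proves (18).

**Step 2: balanced words.** Call a word with units $w_j$, separators $b_j$ and total sum $M$ *balanced* if

$$M\prod_{j\in J}b_j\le\theta^{|J|}\prod_l\Sigma_l\qquad\text{for every nonempty }J. \tag{19}$$

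We prove by induction on $m$ that every balanced word satisfies

$$M^r+\kappa\sum_jb_j^r\le\sum_jw_j^r. \tag{20}$$

The case $m=1$ is trivial, and $m=2$ is (18). Let $m\ge3$ and fix the units.

The set of balanced separator vectors is closed. It is also bounded. Otherwise, along a subsequence, the separators in some nonempty set $J$ tend to infinity while the others stay bounded, which violates (19). We may therefore assume that the separators maximize the left side of (20).

Suppose first that (19) is an equality for a nonempty proper subset $J$ of the separators. Some piece then has between 2 and $m-1$ units. For any set $J'$ of separators inside that piece, divide (19) for $J\cup J'$ by the equality for $J$. This shows that the piece is balanced.

Replace the piece by one unit equal to its sum. The resulting word is also balanced, since its constraints are among the original ones. Adding (20) for these two shorter words gives (20) for the whole word.

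Suppose instead that (19) is strict for every nonempty proper subset. It must be an equality for the full set, since otherwise we could increase $b_1$. In particular, all separators are positive. Choose distinct indices with $b_i\ge b_j$, and move along

$$\dot b_i=\frac{b_i}{M+b_i},\qquad\dot b_j=-\frac{b_j}{M+b_j}.$$

This keeps $Mb_ib_j$ constant, so the word stays balanced for a short time. Moreover,

$$\dot M=\frac{b_i}{M+b_i}-\frac{b_j}{M+b_j},\qquad\frac d{dt}(b_i^r+b_j^r)=r\Big(\frac{b_i^r}{M+b_i}-\frac{b_j^r}{M+b_j}\Big).$$

Because $r>\frac12$, both $b/(M+b)$ and $b^r/(M+b)$ are strictly increasing on $(0,M]$. Both derivatives are thus positive for $t>0$. This contradicts maximality and proves (20).

**Step 3: arbitrary words.** Keep the units fixed, and maximize $\min_JC(J)$ over all separator vectors lying coordinatewise between $0$ and the given one. A maximizer exists because $\max_J1/C(J)$ is positive and continuous. It suffices to prove the lemma at this maximizer, which we again denote by $\beta$.

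No index $j$ belongs to every minimizing set. Otherwise $\beta_j>0$, and decreasing $\beta_j$ slightly would increase the minimum.

We claim that $\emptyset$ is a minimizing set. Put $\beta_m=0$, $X_i=\sum_{j\le i}(w_j+\beta_j)$ and $Y_l=X_{l-1}+w_l+\sigma\beta_l$. Then

$$C(J)=\prod_{j\in J}\frac\theta{(1-\sigma)\beta_j}\ \prod_{(i,l)}(Y_l-X_i),$$

where $(i,l)$ ranges over consecutive elements of $\{0\}\cup J\cup\{m\}$.

If the claim fails, choose a minimizing $J$ whose smallest element $j$ is as large as possible. Choose a minimizing $J'$ that omits $j$. Then $J'\cup\{m\}$ has consecutive elements $i,l$ with $1\le i<j<l$. Exchange the tails of the two sets by putting

$$J_1=J'\cap[l,m),\qquad J_2=(J'\cap[1,i])\cup J.$$

Since $0<X_i<Y_j<Y_l$,

$$\frac{C(J_1)C(J_2)}{C(J)C(J')}=\frac{Y_l(Y_j-X_i)}{Y_j(Y_l-X_i)}<1.$$

This contradicts minimality. Hence $\min_JC(J)=C(\emptyset)=M$, the total sum of the word.

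The inequalities $M\le C(J)$ say exactly that the word with units $w_j+\sigma\beta_j$ and separators $(1-\sigma)\beta_j$ is balanced. By (20) and the subadditivity of $x^r$,

$$M^r+\kappa(1-\sigma)^r\sum_j\beta_j^r\le\sum_jw_j^r+\sigma^r\sum_j\beta_j^r.$$

Condition (10) now gives $M^r\le\sum_jw_j^r$. □

### D.5 Completion of the Proof

Let $W=\max\{2,2W_0\}$ and $Z=W(T+1)^q$. Call a round *long* if $h_t>W$, and *short* otherwise. Build a word as follows.

- Each long round gives a separator $\beta=h_t-W$.
- Each run of short rounds before, between or after the long rounds, possibly empty, gives a unit equal to $W$ plus its total length.
- The last unit is increased by $Z$.

A run of $k$ short rounds gives a unit of at most $W(k+1)$ before $Z$ is added. The numbers $k+1$ sum to $T+1$. Hence

$$\sum_jw_j^r\le W^r(T+1)+Z^r=2Z^r.$$

Lemma 6 provides a set $J$ with $C(J)\le2^qZ\le4Z$. Select the corresponding long rounds in Lemma 5. Then $\Sigma_l=S_l+W$ for $l<d$, and $\Sigma_d=S_d+W+Z$.

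For the $l$-th selected round, of length $h=\beta+W$, condition (10) and the choice of $W$ give

$$\frac{(1+6\delta)S_l+W_0+4\delta h}{(1-\delta)h-1}\le\frac{\theta(\Sigma_l+\sigma\beta)}{(1-\sigma)\beta}.$$

The product of the right sides is $C(J)/\Sigma_d\le4Z/\Sigma_d$. Since $\Sigma_d^2\ge4(S_d+W)Z$, inequality (15) yields

$$f(\bar x(T+1))\ge\frac{R^2}{4(S_d+W)}\cdot\frac{\Sigma_d^2}{16Z^2}\ge\frac{R^2}{16W(T+1)^q}.$$

The origin minimizes $f$, with $f^*=0$, and it lies at distance $R$ from the initial point. The dimension is $2d\le2T+2$. Recalling that $L=2(1+K^2)$, we obtain Theorem 4 with

$$c_q=\frac1{32W(1+K^2)},$$

which depends only on $q$. □
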